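# RETRIEVAL CAPACITY AND ROBUSTNESS OF DEEP ATTENTION

Claude

*Autonomous unpublished manuscript*

## Abstract

How many records can a deep Transformer retrieve, and how much of that capacity survives corrupted heads? For one static pooling round with $h$ heads and $R$ query slots, the known capacity is $hR$, and $s$ hidden head corruptions divide it by $2s+1$. We answer both questions at every depth $L$, for softmax self-attention without positional encoding, of arbitrary width, and with sensitivity subpolynomial in the context length. Without faults, the capacity is $R((h+1)^L-1)$, exactly for large records and within a factor of seven for all records. Now let an adversary overwrite $s$ heads in every layer. Retrieval is impossible when $h\le 2s$. For every fixed $h\ge 2s+1$, the capacity is $\Theta(R(h+1-s)^L)$. Up to a factor independent of depth, a hidden adversarial head therefore costs no more than a pruned head. Content-dependent attention is essential for this, since fixed routing is limited to $R(h+1-2s)^L$. The converse bounds rest on a general equivalence: on tasks that depend only on which tokens occur, stable softmax networks have exactly the power of a finite hard-attention model with the same depth, heads and slots.

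## 1 Introduction

A Transformer can gain access to its input through more heads, more learned query slots, or more layers. Anonymous (2026) determines the exchange rate between the first two for a single static pooling round. Checking $D$ types stably at all lengths requires $hR\ge D$. Against $s$ hidden head corruptions it requires $h\ge 2s+1$ and $hR\ge(2s+1)D$. That analysis excludes contextual token states, residual paths and repeated access to the input, all of which a Transformer has. *What are the corresponding laws for the Transformer itself?*

**What the static theory leaves open.** The static converse hides a rare token behind repeated copies of each head's preferred token. In a deep network those preferences depend on the background being built, and every added token issues queries of its own. The static construction also scales poorly. Repeating every read $2s+1$ times in every layer wastes a fraction of the heads at each step, and the loss compounds exponentially with depth.

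We show that most of this loss is avoidable. With $s$ corrupted heads per layer, the conditions for retrieving $D$ records are

$$\boxed{\,h\ge 2s+1\qquad\text{and}\qquad R\,(h+1-s)^L\gtrsim D,\,}$$

with constants independent of $L$, $R$ and the record size. An honest majority remains necessary. Once it is present, every honest head contributes its full share of capacity, although the network is never told which heads are honest.

**Scope of the result.** The converses allow any width, exact real arithmetic, and arbitrary Lipschitz scores and feed-forward maps. The constructions use dot-product softmax attention and ReLU networks. The main one tolerates missing records, arbitrary multiplicities, and corruptions that vary across layers and positions.

**Contributions.**

(i) **A head–slot–depth law.** We determine the fault-free capacity at every depth (Theorem 3.1).

(ii) **The price of corrupted heads.** We determine the robust capacity up to a depth-independent factor (Theorem 3.2) and separate it from fixed routing (Proposition 3.3). For a fixed total number of faults, the static redundancy factor is paid only once (Theorem 3.4).

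(iii) **An exact discrete description of stable softmax.** Every set function is either computable with sensitivity $O(\log T)$ or requires sensitivity $T^{\Omega(1)}$, where $T$ is the context length. A finite combinatorial criterion decides which (Theorem 4.1).

## 2 Contextual reads and the budget being charged

An input is a nonempty multiset of at most $T$ tokens from a finite alphabet $\Sigma$. We append $R\ge1$ slots, and call tokens and slots *positions*. A token's initial state depends only on its symbol. Each slot has its own fixed initial state. Layer $\ell\in[L]$ computes, at every position $p$,

$$A_{\ell j}(p)=\frac{\sum_{p'}e^{\sigma_{\ell j}(z_p,z_{p'})}\,v_{\ell j}(z_{p'})}{\sum_{p'}e^{\sigma_{\ell j}(z_p,z_{p'})}},\qquad z_p\leftarrow F_\ell\big(z_p,A_{\ell1}(p),\dots,A_{\ell h}(p)\big).\tag{1}$$

A decoder $G$ maps the final slot states to the output. States lie in metric spaces. The values of each head lie in a convex subset of a normed space, and $F_\ell$ accepts any elements of these sets. Products carry the maximum metric, and outputs carry the sup norm.

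The network has **sensitivity** at most $\Lambda\ge1$ if each value set has diameter at most $\Lambda$ and all of $\sigma_{\ell j},v_{\ell j},F_\ell,G$ are $\Lambda$-Lipschitz. A family with one network for each $T$ is **stable** if $\Lambda_T=T^{o(1)}$. This permits logarithmic score scaling. Widths and weights may change with $T$.

**The task.** Let $\Sigma=[D]\times[M]$, so that a *record* consists of a key and one of $M$ payloads. A *database* is a nonempty set $S\subseteq\Sigma$ with at most one record per key. It is *complete* if every key occurs. On any input with support $S$, the network must output the indicator $\mathbf 1_S$ within error $1/3$.

For $M=1$ this is the presence vector underlying the coverage task of Anonymous (2026). We ask for the whole vector because scalar coverage of prototype inputs becomes easy at depth two: each token checks the cyclically next type, and one slot looks for a token that found it missing.

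**The faults.** In each layer, an adversary who knows the input and the weights chooses up to $s$ heads. It replaces their outputs, separately at each position, by arbitrary elements of their value sets. Its choices are not revealed. The **capacity** $D^*_s=D^*_s(L,h,R,M)$ is the largest $D$ for which a stable family solves the task against every such adversary.

**Architectural coverage and limits.** Equation (1) includes residual connections, feed-forward blocks, Lipschitz normalization and attention among slots. It excludes positional encodings and causal masks, which can let the $T$ tokens act as additional slots. Unlike the static theory, we bound the sensitivity of scores, since a steep later score can amplify the $1/T$ trace that one token leaves in an average. Each network must also handle all lengths up to $T$. Width is not charged. Our constructions are very wide, although their width is independent of $T$.

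## 3 Capacity and reliability laws at every depth

### 3.1 How many records can $L$ layers retrieve?

**Theorem 3.1 (Capacity).** *Let $L,h,R\ge1$ and $K=R((h+1)^L-1)$. For every $M\ge1$,*

$$K\le D_0^*<7K.$$

*If $M>2\cdot 8^K$, then $D_0^*=K$.*

At $L=1$, $K$ is the static read count $hR$. Heads and slots are interchangeable only at that depth. Reducing the head count from $h$ to $h'$ must be offset by multiplying the slots by order $((h+1)/(h'+1))^L$.

**Mechanism.** A token can merge its own block of records with $h$ other blocks in each layer. For the converse, Theorem 4.1 shows that a stable head cannot reliably draw on more than one token type. The final slot states are then determined by at most $K$ records and a short description of when each is needed. Counting these descriptions gives the bound (Appendix B).

### 3.2 With enough depth, a corrupted head costs one head

**Theorem 3.2 (Reliability).** *Let $s\ge1$. If $h\le2s$, no network solves the task on two different databases, whatever its depth, slots or sensitivity. If $h\ge2s+1$, there is $c_{h,s}>0$ such that for all $L,R,M\ge1$,*

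$$\boxed{\,c_{h,s}\,R\,(h+1-s)^L\ \le\ D_s^*\ <\ 7R\,(h+1-s)^L.\,}\tag{2}$$

*The lower bound is attained with zero error by dot-product softmax attention and ReLU networks. Only a common score scale $\beta=O(\log T)$ depends on $T$.*

Equivalently, the least depth that retrieves $D\ge R$ records is $\log_{h+1-s}(D/R)+O_{h,s}(1)$. The upper bound holds even if the adversary merely silences $s$ heads announced in advance. The substance of the theorem is that hidden, arbitrary corruption is no worse, up to the constant.

**Mechanism.** As blocks grow, few tokens are needed to carry them and most tokens are idle. The construction uses the idle tokens in three ways.

1. Each merge is attempted by many *workers*, one for every guess of which heads are honest during a short window of layers. A worker reads without redundancy through the heads it trusts.
2. Afterwards, a worker repeats its reads by majority vote and records any discrepancy. Later workers consult these records before starting, so old guesses are resolved without pausing the main computation.
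3. A worker keeps its own partial block for only $O(\log \ell)$ layers before a fresh worker takes over at depth $\ell$. This keeps the number of guesses polynomial in $\ell$, at a summable relative loss.

A corrupted real vector can leave a Lipschitz network between two discrete states. Appendix C therefore works directly with softmax and never requires tokens to agree on which heads failed.

The rate in (2) depends on choosing sources by content. A *fixed-routing circuit* has one node per key and $R$ slot nodes. In each layer, each head of each node delivers the state of one predetermined node. Its updates and decoder are arbitrary, so it may use any error-correcting code.

**Proposition 3.3 (Fixed routing).** *Let $M\ge2$ and $h\ge2s+1$. A fixed-routing circuit that retrieves all complete databases against $s$ corrupted heads per layer has $D\le R((h+1-2s)^L-1)$.*

The resulting growth factors per layer are as follows.

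| Strategy | Growth factor | $h=3,\ s=1$ | $h=33,\ s=16$ |
|---|---|---|---|
| Vote on every read | $1+\lfloor h/(2s+1)\rfloor$ | 2 | 2 |
| Any fixed routing | at most $h+1-2s$ | 2 | 2 |
| Optimal attention | $h+1-s$ | 3 | 18 |

### 3.3 When faults are few: redundancy is paid once

Our constant $c_{h,s}$ is very small, so (2) describes large depth. The next result has explicit constants at every depth.

**Theorem 3.4 (Total fault budget).** *Suppose at most $\bar s$ heads are corrupted in the entire network, and $q=2\bar s+1\le h$. For $M$ sufficiently large in terms of $L,h,R$, the stable capacity $\bar D$ on complete databases satisfies*

$$\Big\lfloor\frac{hR}{q}\Big\rfloor(h+1)^{L-1}\ \le\ \bar D\ \le\ \Big(\frac{hR}{q}+R\Big)(h+1)^{L-1}-R.\tag{3}$$

*The lower bound holds for every $M$.*

At $L=1$ this gives the static condition $hR\ge qD$. At any depth the two sides agree within a factor $1+O(q/h)$. Taking $\bar s=Ls$ also gives an explicit construction against $s$ faults per layer when $h\ge2Ls+1$. Appendix D proves Proposition 3.3 and Theorem 3.4.

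## 4 An exact reduction from softmax to selection

A *selection protocol* is a hard-attention network whose positions remember everything they have seen. Its states are called *views*.

- A depth-0 view is an element of $\Sigma\sqcup[R]$. This element is the *owner* of that view and of all views extending it.
- A *message* is either one token view or a nonempty set of slot views with distinct owners.
- A depth-$\ell$ view consists of a depth-$(\ell-1)$ view and $h$ messages of that depth.

For each layer, head and reader's view, the protocol fixes a ranking of all views of the preceding depth. Ties are allowed only among slot views. On input $S\subseteq\Sigma$, each element of $S\sqcup[R]$ holds one view. Each head returns the highest-ranked views currently held, and the reader appends these messages to its view. The output is any function of the final slot views. There are finitely many views, and multiplicities play no role.

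**Theorem 4.1 (Stable softmax equals selection).** *Fix $\Sigma,L,h,R$. There are $\theta>0$ and $T_0$ such that the following holds, without faults, for every function $f$ from a family of nonempty subsets of $\Sigma$ to $\{0,1\}^d$.*

*(a) If a selection protocol with parameters $L,h,R$ computes $f$, then networks with the same parameters and sensitivity $O(\log T)$ compute $f$ exactly from any input with support in the family.*

*(b) Otherwise, for $T\ge T_0$, every network with these parameters that does so within error $1/3$ has sensitivity at least $T^\theta$.*

**Why averaging does not help.** We first list every state the network would reach under every possible sequence of hard selections. This list is finite and does not depend on multiplicities. We then choose multiplicities whose logarithmic ratios avoid all score differences on the list. On these inputs, every head concentrates on one token type or on the slots. The errors are polynomially small in $T$, and a stable network cannot amplify them (Appendix A). The exponent $\theta$ is very small, so our converses concern the limit of long contexts at fixed $D,L,h,R$.

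## 5 Relation to prior theory

**Heads, slots and depth.** The closest work is Anonymous (2026), from which we take the slot model, whole-head faults, the sensitivity budget and the use of count imbalance. Head-count lower bounds for one layer are proved by Yu et al. (2026a), Rajaraman et al. (2026) and Hsu and Xu (2026). Yu et al. (2026a) conjecture that efficient approximation of $D$ retrievals needs $Lh\ge D$. Our count is exponential in $L$, but our task and budget differ from theirs, and we do not settle that conjecture. Chen et al. (2024) prove multilayer lower bounds for causal models of limited width and precision. Bhattacharyya (2026) shows that symmetric networks with inverse-polynomial precision can extract their entire input, a regime our stability condition excludes.

**Hard and soft attention.** Hahn (2020) bounds the influence of one token at fixed weights. Full-information views follow the normal form of Hao et al. (2022), and Barceló et al. (2025) describe hard heads through rankings. Simulation of hard attention by scaled softmax is known (Yang et al., 2024), so the new direction of Theorem 4.1 is (b). The InfoFlow framework (Yu et al., 2026b) adopts a top-token propagation rule as a model of deep networks, supported by a single-head theorem and experiments. Theorem 4.1 proves a rule of this kind at every depth, for set functions under a sensitivity budget.

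**Parallelism and fault diagnosis.** Tree aggregation and pointer doubling are classical (Wyllie, 1979), and Sanford et al. (2024) connect such parallel algorithms to Transformers. Proposition 3.3 is a cut argument of the network Singleton type (Yeung and Cai, 2006). Using interaction to identify faults and amortize their cost is established in dispute control (Beerliová-Trubíniová and Hirt, 2006) and reliable transmission against mobile adversaries (Patra et al., 2008). Our setting requires more than a constant-factor slowdown, which would change the base in (2). The construction must instead lose only an additive constant number of layers.

**Conclusion.** Slots multiply retrieval capacity, while heads set its growth rate with depth. The majority requirement of static attention persists at every depth. Beyond that requirement, the growth rate is one plus the number of honest heads. The best constant in (2) and the corresponding laws at bounded width remain open.

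## A Proof of the reduction

Throughout the appendices, $\rho(x)=\mathrm{clip}_{[0,1]}(3x-1)$ acts coordinatewise. It recovers a Boolean vector from any approximation with error at most $1/3$.

**Part (a).** Store each view as a one-hot vector, and use this vector as the value. Let the score be $\beta$ times the integer rank, which is bilinear in the two states. With $\beta=\log(4R(T+R))$, the unselected views have total weight at most $1/(4R)$. A selected token view has weight at least $3/4$. Selected slot views share at least $3/4$ equally.

Hence $\rho(RA_{\ell j})$ is the exact indicator of the message. The updates and decoder are now functions on finitely many Boolean vectors. They extend to continuous piecewise-affine maps of cubes, independent of $T$.

**Part (b): ideal states.** Fix a network of sensitivity at most $\Lambda$. We assign an ideal state $\zeta(u)$ to every view $u$, whether or not it occurs in a run. At depth 0 it is the initial state. For a reader $u$ and message $\mu$, define the ideal output of head $(\ell,j)$ by

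$$\alpha_{\ell j}(u,\mu)=\frac{\sum_{u'\in\mu}e^{\sigma_{\ell j}(\zeta(u),\zeta(u'))}\,v_{\ell j}(\zeta(u'))}{\sum_{u'\in\mu}e^{\sigma_{\ell j}(\zeta(u),\zeta(u'))}}.$$

Set $\zeta(u,\mu_1,\dots,\mu_h)=F_\ell(\zeta(u),\alpha_{\ell1}(u,\mu_1),\dots,\alpha_{\ell h}(u,\mu_h))$.

Let $\Gamma$ contain all differences $\sigma_{\ell j}(\zeta(u),\zeta(u'))-\sigma_{\ell j}(\zeta(u),\zeta(u''))$. If $U_\ell$ is the set of depth-$\ell$ views, then $|\Gamma|\le N:=h\sum_{\ell<L}|U_\ell|^3$. The number $N$ depends only on $|\Sigma|,L,h,R$.

**Multiplicities.** Put $B=\lfloor(T/|\Sigma|)^{1/(2N|\Sigma|)}\rfloor$, and take $T$ large enough that $B\ge2$. Set $n_y=0$ for every slot $y$. Choose $n_x\in\{0,\dots,N|\Sigma|\}$ successively for $x\in\Sigma$ so that

$$|\gamma+2(n_x-n_y)\log B|\ge\log B\tag{4}$$

for all $\gamma\in\Gamma$ and all $y$ that are slots or earlier symbols. Each pair $(\gamma,n_y)$ excludes an open interval of length one, hence at most one integer. There are at most $N|\Sigma|$ such pairs, so a choice exists. Since $\Gamma=-\Gamma$, inequality (4) holds for all $y\ne x$.

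Represent each set $S$ by $c_x=B^{2n_x}$ copies of each $x\in S$. This input has length at most $T$. Write $c_y=1$ for slots.

**The protocol.** For each $(\ell,j,u)$, give view $u'$ the height

$$\sigma_{\ell j}(\zeta(u),\zeta(u'))+\log c_{\mathrm{owner}(u')}.$$

Sort the heights, and cut at each consecutive gap of size at least $\log B$. By (4), each resulting class contains only slot views or only views of a single symbol. Rank the classes by height. Tie the views in each slot class, and order each token class arbitrarily.

A run holds at most one view per owner. The returned message therefore consists of exactly the held views in the highest occupied class.

**Error propagation.** Run the network and the protocol on $S$. Copies of a symbol have identical states. Let $\delta_\ell$ be the largest distance after layer $\ell$ between a position's state and the ideal state of its view. Thus $\delta_0=0$. Put $\eta=(|\Sigma|+R)/B$. We pass from a true head output to its ideal output in three steps.

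1. Replacing the values by ideal values costs at most $\Lambda\delta_{\ell-1}$.
2. Replacing the scores by ideal scores costs at most $\Lambda^2\delta_{\ell-1}$. Indeed, each score changes by some $\epsilon_p$ with $|\epsilon_p|\le\Lambda\delta_{\ell-1}$. Along the linear interpolation, the average $\bar v$ has derivative $\sum_p\pi_p\epsilon_p(v_p-\bar v)$, where $\pi$ is the attention distribution.
3. Each owner now has total weight proportional to the exponential of its height. Owners outside the top class together have weight at most $\eta$. Removing them costs at most $\Lambda\eta$.

The head error is at most $2\Lambda^2\delta_{\ell-1}+\Lambda\eta$. Consequently $\delta_\ell+\eta\le2\Lambda^3(\delta_{\ell-1}+\eta)$, and

$$\text{every state and head output is within }\ \varepsilon=(2\Lambda^3)^L\eta\ \text{ of its ideal value.}\tag{5}$$

If $\Lambda\varepsilon<1/6$, applying $G$ to the ideal slot states and rounding gives $f(S)$, so the protocol computes $f$. If no protocol does, then

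$$\Lambda^{3L+1}\ge \frac{B}{6\cdot2^L(|\Sigma|+R)}.$$

Any $0<\theta<[2N|\Sigma|(3L+1)]^{-1}$ now works for sufficiently large $T$. ∎

## B Proof of the capacity law

**Construction.** For each slot, head and $\ell\in[L]$, reserve a block of $(h+1)^{\ell-1}$ keys. The total is $K$. Subdivide each block as a complete $(h+1)$-ary tree, with keys at level 0.

Inductively, after layer $t\le\ell-1$, every token in the block knows all records in its level-$t$ sub-block. To achieve this, its $h$ heads give top priority to tokens in the $h$ siblings of its level-$(t-1)$ sub-block. A message from elsewhere shows that the sibling is empty. In layer $\ell$, the designated slot and head read the whole block in the same way. Theorem 4.1(a) turns this protocol into a stable family.

**Converse.** By Theorem 4.1(b), it suffices to consider a protocol. For a database $S$, set $C_L=\varnothing$. Let $C_{\ell-1}$ consist of $C_\ell$ and the keys of all tokens selected in layer $\ell$ by slots or by members of $C_\ell$. Then

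$$|C_{\ell-1}|+R\le(h+1)(|C_\ell|+R),$$

so $|C_\ell|\le R((h+1)^{L-\ell}-1)\le K/2^\ell$.

The chain $C_0\supseteq\dots\supseteq C_L$ and the payloads on $C_0$ determine the output. To see this, suppose the depth-$(\ell-1)$ views of $C_{\ell-1}$ and the slots are known. They include all views selected by the readers in $C_\ell$ and by the slots. Maximizing each ranking over the known views therefore gives the correct messages, and hence the required depth-$\ell$ views.

Given $C_0$, there are at most $2^{\sum_\ell K/2^\ell}\le4^K$ chains. If $D\ge7K$, restrict to $7K$ keys and one payload. Distinct databases need distinct descriptions, so

$$128^K-1\le4^K\sum_{i\le K}\binom{7K}{i}\le(28e)^K.$$

This is false for every $K\ge1$.

Counting only complete databases gives $M^D\le4^K2^DM^K$, that is,

$$(M/2)^{D-K}\le8^K.\tag{6}$$

For $M>2\cdot8^K$, this forces $D\le K$. ∎

## C Proof of the reliability law

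**Converse.** Overwriting $s$ heads per layer by constants leaves a fault-free network with $h-s$ heads and no greater sensitivity. Theorem 3.1 gives the upper bound in (2).

If $h\le2s$, split the heads into two sets of size at most $s$, and run the network on two databases simultaneously. At the slots in each layer, overwrite the first set in the first run with its outputs from the second run. Overwrite the second set in the second run with its outputs from the first. The slot states remain identical, so one answer is wrong.

For the construction, assume $h\ge2s+1$ and put $k=h+1-s$.

### C.1 Reliable reads

A state consists of a one-hot *control* from a finite set and finitely many *registers* in $[0,1]$. It archives all earlier states and delivered head outputs, and its control determines its earlier controls. Every head uses the entire state as its value.

Scores have the form $\beta\varphi$. For each pair of controls, $\varphi$ is affine in the registers of the reader and source. For each control, the update is continuous and piecewise affine in the registers and head outputs. Since $ba=\min(b,a)$ for a bit $b$ and $a\in[0,1]$, the updates are ReLU networks and $\varphi$ is a dot product of ReLU features. None of these maps depends on $T$.

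Take $\beta=100\log(100(T+R))$. The sensitivity is then $O(\log T)$, and

$$\text{positions with }\varphi\le\max\varphi-0.01\text{ have total weight at most }0.01.\tag{7}$$

The *true output* of a head is the average (1) over the actual states, before any overwriting. In a **voted read**, a position uses the same scores in all heads and takes the $(s+1)$-st smallest output in each coordinate. At least $s+1$ heads deliver the true output and at most $s$ differ from it. A voted read therefore returns the true output exactly.

A **clean read** is a voted read whose $\varphi$ ranks the source keys by distinct integers, with slots last. The ranking depends only on the reader's control. Controls will acquire information only through clean reads. By induction, all copies of a record have the same control, and (7) followed by $\rho$ recovers the selected control exactly. Controls are thus unaffected by faults. Registers may differ among copies.

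One clean read per slot already gives $D_s^*\ge R$.

### C.2 Jobs and workers

Define

$$m(\ell)=\lceil2\log_2\ell\rceil,\qquad w(\ell)=2(h+1)m(\ell),\qquad P(\ell)=\binom hs^{w(\ell)},\qquad Q(\ell)=\ell^2P(\ell).$$

Both $w(\ell)$ and $\log Q(\ell)$ are $O_{h,s}(\log\ell)$. We can therefore fix $\ell_0\ge4$, depending only on $h,s$, such that all $\ell>\ell_0$ satisfy

$$w(\ell)+m(\ell)\le\ell/2,\qquad 2^{\lfloor(\ell/2-2)/w(\ell)\rfloor}>2Q(\ell).\tag{8}$$

Set $c_{h,s}=k^{-\ell_0-2}/2$. The bound $D_s^*\ge R$ handles $L\le\ell_0+2$, so assume $L>\ell_0+2$.

A *job* of level $\ell\le\ell_0$ is a single key. A job of level $\ell>\ell_0$ is an interval of keys, formed by concatenating $k-1$ child jobs of each level $\ell-m(\ell),\dots,\ell-1$. Give the $R$ slots disjoint root jobs of level $L-2$. Jobs of equal level are disjoint. The *content* of a job is the indicator of the database records whose keys lie in it.

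Let $W_\ell$ be the size of a level-$\ell$ job, and let $x_\ell=W_\ell/k^\ell$. For $\ell>\ell_0$,

$$x_\ell=(k-1)\sum_{i=1}^{m(\ell)}k^{-i}x_{\ell-i}\ge(1-k^{-m(\ell)})\min_{t<\ell}x_t\ge(1-\ell^{-2})\min_{t<\ell}x_t.$$

Since $\prod_{\ell\ge2}(1-\ell^{-2})=1/2$, every $x_\ell$ is at least $k^{-\ell_0}/2$. The roots thus contain $D=RW_{L-2}\ge c_{h,s}Rk^L$ keys. It remains to deliver each root's content to its slot.

A level-$\ell$ *label* $\tau$ specifies a set $\tau_t$ of $h-s$ *trusted* heads for each layer $t\in(\ell-w(\ell),\ell]$. There are $P(\ell)$ labels, listed in a fixed order.

Assign workers to jobs in increasing order of level $\ell>\ell_0$. A job $J$ sorts its present keys and scans those of ranks $Q(\ell)+1,\dots,2Q(\ell)$. Each key not already employed receives the next unused label, until the labels run out. All copies of that record act as workers for $J$. Each key is employed at most once. Its assignment to $J$ depends only on the present keys of $J$ up to itself.

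Call $J$ *dense* if it contains at least $2Q(\ell)$ present keys.

**Lemma C.1.** *A dense job has a worker for every label.*

*Proof.* Consider its first $2Q(\ell)$ present keys. A job of level $t<\ell$ that employs one of them is a descendant and contains at least $Q(t)$ of them. Level-$t$ jobs therefore employ at most $2Q(\ell)P(t)/Q(t)=2Q(\ell)/t^2$ of these keys. The sum over $t>\ell_0\ge4$ is at most $Q(\ell)/2$. At least $Q(\ell)/2\ge P(\ell)$ scanned keys remain available. ∎

A level-$\ell$ worker has the following schedule, where $m=m(\ell)$.

| Stage | Layers |
|---|---|
| Inquiry | $(\ell-(h+1)m,\ \ell-m]$ |
| Collection | $(\ell-m,\ \ell]$ |
| Audit | $(\ell,\ \ell+hm]$ |

This busy period starts after layer $\ell/2$ and lasts fewer than $w(\ell)$ layers. Steps beyond layer $L$ are dropped. Root workers replace their audit by the check in C.5.

### C.3 Discovering assignments and sparse jobs

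In layer 1, each token uses a clean read to learn the next larger present key, or that there is none.

Each token also keeps in its control a list of consecutive database records ending in its own. Initially the list has length one. In each later layer in which it is not busy, the token cleanly reads the largest present key below its list and prepends that key's list. It marks its list *finished* if there is no such key or if the received list is finished.

A *witness* for a job is a token whose control determines the job's content.

**Lemma C.2.** *After layer 2, every empty or single-key job has a witness. For $\ell_0<\ell\le L-2$, after layer $\lfloor\ell/2\rfloor$ every token knows its level-$\ell$ assignment, if any, and every non-dense level-$\ell$ job has a witness.*

*Proof.* No token is busy in the first two layers. A present key witnesses its own single-key job. An empty job is witnessed by the last present key before it. If there is none, it is witnessed by the smallest present key, whose list is finished after layer 2.

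For the second statement, use induction on $\ell$. Through layer $\lfloor\ell/2\rfloor$, only workers of smaller levels are busy, and they learn their assignments in time by induction. Each token has at most one busy period, shorter than $w(\ell)$. It therefore has a free layer among any $w(\ell)$ consecutive layers in $[2,\ell/2]$.

If every unfinished list has length at least $n$ before such a stretch, every unfinished list has length at least $2n$ afterwards. By (8), after layer $\lfloor\ell/2\rfloor$ every list is finished or longer than $2Q(\ell)$.

A token in a level-$\ell$ job can now tell whether its rank there is at most $2Q(\ell)$. If so, it knows all earlier present keys in the job and can compute its assignment. In a nonempty non-dense job, the last present key knows all earlier records of the job and knows that none follows. It is a witness. ∎

### C.4 Collecting without redundancy

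For every job $J$, each position has a vector of registers $r_J$, called its *report*, indexed by the possible records of $J$. Reports start at zero. A witness always sets its report to the true content. Other workers for $J$ fill theirs during collection.

Fix a run. Let $\lambda_{tj}$ be the largest sup-norm difference between the delivered and true outputs of head $j$, over all tokens that use it for collection in layer $t$. Set $\lambda_{tj}=0$ if there are none. Call a label $\tau$ **valid** if $\lambda_{tj}\le1/4$ whenever $j\in\tau_t$. A label that trusts only uncorrupted heads is valid.

We describe a worker for $J$ with level $\ell$ and label $\tau$, writing $m=m(\ell)$ and $w=w(\ell)$. We begin with the audit, since later workers' inquiries depend on it.

**Audit.** The worker repeats each of its at most $hm$ collection reads as a voted read, using archived states for the scores and values. This recovers the true output of the original read. For a read by head $j$ in layer $t$, it stores the sup-norm discrepancy in a register $e_{tj}$. That register is zero at all other positions.

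**Inquiry.** Call the $m$ layers in $(\ell-w-m,\ell-w]$ *old*. For each old $t$ and each head $j$, the worker makes a voted read with $\varphi$ equal to the source's $e_{tj}$. If $\hat e$ is the pooled value of that register, it stores $b_{tj}=\min(1,5\hat e)$.

The relevant audits have already ended. Indeed, a level-$\ell'$ worker that collects in an old layer $t$ satisfies $\ell'-m(\ell')<t\le\ell-m$. The function $n-m(n)$ is nondecreasing for $n\ge3$, so $\ell'<\ell$. That worker is not a root worker, and its audit ends by layer

$$\ell'+hm(\ell')<t+(h+1)m\le\ell-(h+1)m.$$

The maximum of $e_{tj}$ during the inquiry is therefore $\lambda_{tj}$. By (7), $\lambda_{tj}-0.02\le\hat e\le\lambda_{tj}$. Hence

$$\lambda_{tj}=0\ \Rightarrow\ b_{tj}=0,\qquad\lambda_{tj}>1/4\ \Rightarrow\ b_{tj}=1.\tag{9}$$

**Collection.** For $\ell-m\le t<\ell$, the worker uses layer $t+1$ to read its $k-1=h-s$ children of level $t$. It assigns one head of $\tau_{t+1}$ to each.

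Call a child's label $\tau'$ *compatible* if it agrees with $\tau$ on their common layers. Every other layer of $\tau'$ is old, because $t-w(t)\ge\ell-m-w$. The head assigned to child $J'$ uses

$$\varphi=\begin{cases}0&\text{for a witness for }J',\\[2pt]-\displaystyle\sum_{\text{old layers }t'\text{ of }\tau'}\ \sum_{j\in\tau'_{t'}}b_{t'j}&\text{for any other worker for }J'\text{ with compatible label }\tau',\\[2pt]-1&\text{otherwise.}\end{cases}$$

The worker applies $\rho$ to the delivered report $r_{J'}$ and copies the result into the corresponding coordinates of $r_J$.

**Lemma C.3.** *After layer $\ell$, every level-$\ell$ worker with a valid label has an exact report for its job.*

*Proof.* Use induction on $\ell$, and consider the read of a child $J'$ of level $t\ge\ell/2$.

All values of $\varphi$ are nonpositive, and zero is attained. If $J'$ is a single-key or non-dense job, Lemma C.2 supplies a witness in time. Otherwise Lemma C.1 supplies a compatible worker that trusts only uncorrupted heads in the old layers. It has $\varphi=0$ by (9).

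Every source with $\varphi>-1$ has an exact report for $J'$. This is immediate for a witness. Any other such source has a label that satisfies the validity condition on the common layers, because $\tau$ is valid. It satisfies the condition on the old layers by (9). The induction hypothesis applies.

By (7), the true pooled report is within $0.01$ of the content of $J'$. Since $\tau$ is valid, the delivered report is within $0.01+1/4<1/3$. Applying $\rho$ gives the exact content. The children partition $J$, which completes the induction. ∎

### C.5 Delivery in two more layers

Waiting for the last audits would cost $O(\log L)$ layers. We check the root reports directly instead.

For a token $v$, let $I_v$ contain its key and all larger keys before the next present key. If its key is the smallest present, also include all smaller keys. The distinct sets $I_v$ partition $[D]$. The control of $v$ determines $I_v$, and the only database record with key in $I_v$ is that of $v$.

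In layer $L-1$, each worker for a root $J$ makes a voted read with

$$\varphi(v)=\sum_{x:\ \mathrm{key}(x)\in I_v\cap J}\big|r_J(x)-\mathbf 1\{x\text{ is the record of }v\}\big|,$$

and with $\varphi=0$ for slots. Here $r_J$ is the reader's report. The expression is affine in $r_J$, whose entries lie in $[0,1]$. It depends on the source only through its control $\kappa$, so write it as $\varphi_\kappa$. With $\pi$ the pooled control vector, the worker stores

$$E=\min\Big\{1,\ 5\sum_\kappa\min(\pi_\kappa,\varphi_\kappa)\Big\}.$$

If the report is exact, every control that occurs has $\varphi_\kappa=0$, so $E=0$. If some entry is wrong by more than $1/4$, then $\max\varphi>1/4$. By (7), controls with $\varphi_\kappa>0.24$ then have total weight at least $0.99$. The sum is at least $0.24$, so $E=1$.

In layer $L$, the slot for $J$ makes a voted read. It uses $\varphi=0$ for witnesses for $J$, $\varphi=-E$ for other workers for $J$, and $\varphi=-1$ elsewhere. Lemmas C.1–C.3 supply a witness or a worker with an exact report, so $\max\varphi=0$. Every source with $\varphi>-1$ has a report within $1/4$ of the content. The pooled report is therefore within $0.26$, and $\rho$ makes it exact.

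The decoder concatenates the $R$ results. This proves Theorem 3.2. ∎

## D Fixed routing and total fault budgets

**Proposition 3.3.** Fix disjoint sets $H,H'$ of $s$ heads each. Trace backwards from the slots, using only residual connections and the other $h-2s$ heads. This reaches at most $R(h+1-2s)^L$ initial nodes, including the $R$ slots. If $D$ exceeds the stated bound, some key is not reached.

Run the circuit on two complete databases that differ only at that key. In every layer and at every node, overwrite $H$ in the first run with its outputs from the second. Overwrite $H'$ in the second run with its outputs from the first. These $2s$ heads now deliver identical outputs in both runs. Differences can propagate only along the other connections, so the final slot states agree. One answer is wrong. ∎

**Construction in Theorem 3.4.** Use $\lfloor hR/q\rfloor$ blocks of keys, each indexed by $\mathbb Z_{h+1}^{L-1}$. Use the state and score conventions of C.1, with $\varphi=1$ for the desired key and $\varphi=0$ elsewhere.

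In layer $t<L$, head $j$ of token $x$ reads the key obtained by adding $j$ to coordinate $t$ of $x$. The token applies $\rho$ and copies the records collected by that source. After layer $t$, it holds an estimate for every key that agrees with $x$ in the coordinates after $t$. Record $y$ travels to $x$ through head $y_t-x_t$ in layer $t$, where zero denotes the residual connection. If no head on this path is corrupted, every copy of $x$ receives the record exactly.

In layer $L$, read the $q$ tokens $(a,\dots,a)$, $a\in[q]$, of each block through $q$ distinct heads. For $L=1$, read the block's single key $q$ times. Assigning all these reads cyclically uses at most $R$ slots per head.

Each record now arrives along $q$ paths, no two of which share a head in any layer. At most $\bar s$ paths are corrupted. The coordinatewise median is therefore exact.

**Converse in Theorem 3.4.** By (6), we may assume $D\le K$. Apply Appendix A to a stable family. This gives a protocol and inputs for which (5) holds, with $\Lambda^2\varepsilon\to0$ as $T\to\infty$.

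The *wiring* of a complete database lists the key or set of slots selected by every head of every reader in every layer. The number of wirings is bounded in terms of $L,h,R$. If $M$ exceeds this bound, some wiring is shared by more than $M^{D-1}$ databases. For every key, two of these databases differ only at that key.

Fix this wiring. As in Appendix B, the slot views through depth $L-1$ depend only on a set $C$ of at most $R((h+1)^{L-1}-1)$ keys. Each of the $hR$ final slot messages depends on at most $(h+1)^{L-1}$ keys outside $C$. If $D$ exceeds the upper bound in (3), some key outside $C$ affects at most $q-1=2\bar s$ of these messages.

Take two databases with this wiring that differ only at that key. By (5), their slot states before layer $L$ differ by at most $2\varepsilon$. The same holds for the final head outputs at the slots, except in at most $2\bar s$ heads. Split those heads into two sets of size at most $\bar s$, and exchange their outputs at the slots as above. The two network outputs then differ by at most $2\Lambda^2\varepsilon$, which is less than $1/3$ for large $T$. The targets differ by one in some coordinate, so the outputs cannot both have error at most $1/3$. ∎
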